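# Finding the Most Probable Markov Blanket Structure Is Harder Than Finding the Most Probable Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A target variable has fewer Markov blanket (MB) structures than there are Bayesian network (BN) structures, which has suggested that MB structures are easier to search. We show that for Bayesian model selection the reverse is true. Dynamic programming finds the most probable BN structure on $n$ variables in about $2^n$ steps. We prove that the optimal dynamic program for the most probable MB structure takes $2^{(1/4+o(1))n^2}$ steps, essentially the square root of the number of MB structures. With at most $k$ parents per node, where $2\le k=o(n)$, no dynamic program substantially improves on listing every MB structure. These bounds are unconditional. For arbitrary algorithms, time $2^{O(n)}$ is impossible unless FPT = W[1], and time $2^{n^{2-\varepsilon}}$ is impossible under the Satisfiability Hypothesis. This remains so for binary data, a uniform structure prior, and the K2 or BDeu score.

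## 1. INTRODUCTION

Many studies concern a single target variable, and the part of a BN that is needed to predict it is its *Markov blanket* (Pearl 1988). The *MB structure* consists of the arcs into the target and into its children. Visweswaran and Cooper (2014) counted these structures and observed that BN structures outnumber them by a factor that appears to grow exponentially. They concluded that searching MB structures is likely to be more efficient. The question behind their count is how much that search costs.

We study this question for Bayesian model selection. The posterior probability of a structural feature is the total posterior of the networks that have it (Friedman and Koller 2003). Antal, Gézsi et al. (2006), in the closest earlier work, treated the MB structure as such a feature and used Monte Carlo methods to find its probable values. Finding the most probable BN structure is NP-hard (Chickering 1996), but takes only $O(n^22^n)$ operations (Koivisto and Sood 2004; Silander and Myllymäki 2006). The posterior of any one MB structure also takes single-exponential time (Tian and He 2009). Combining maximization with summation is known to make inference in a fixed BN harder (Park and Darwiche 2004). For the most probable MB structure, however, we know of no earlier super-exponential lower bound, and of no exact algorithm with a better worst-case exponent than enumeration.

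We give both. The number of MB structures does govern the cost of the search, whereas the larger space of BN structures can be searched at a cost far below its size. The local problem is therefore much the harder one.

Sections 2 and 3 fix notation. Section 4 determines the cost of dynamic programming, and Section 5 treats arbitrary algorithms. Section 6 shows that the hard instances of Section 5 arise from data. Section 7 compares the two searches, and Section 8 summarizes.

## 2. BAYESIAN NETWORKS

A BN structure is a directed acyclic graph (DAG) on a set $V$ of $n$ nodes. We allow at most $k$ parents per node, so $k=n-1$ means that there is no limit. Each node $v$ and possible parent set $S$ have a *weight* $w_v(S)\ge0$. The posterior of a DAG $G$ is proportional to

$$W(G)=\prod_{v\in V}w_v(\mathrm{Pa}_G(v)).$$

For binary data and a uniform structure prior, the weight is the local marginal likelihood

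$$L_v(S)=\prod_{z}\frac{\Gamma(2\alpha_i)}{\Gamma(N_z+2\alpha_i)}\prod_{x=\pm1}\frac{\Gamma(N_{zx}+\alpha_i)}{\Gamma(\alpha_i)},\qquad i=|S|. \tag{1}$$

Here $N_z$ counts the records with configuration $z$ on $S$, and $N_{zx}$ counts those that also have $v=x$. The K2 score has $\alpha_i=1$ (Cooper and Herskovits 1992). The BDeu score has $\alpha_i=\alpha2^{-i-1}$ (Heckerman, Geiger et al. 1995), and we take $\alpha>0$ to be any fixed rational number.

The maximum of $W(G)$ is $b(V)$ and its sum over all DAGs is $h(V)$, where $b(\emptyset)=h(\emptyset)=1$ and

$$b(U)=\max_{v\in U}\Big[b(U\setminus\{v\})\max_{S\subseteq U\setminus\{v\}}w_v(S)\Big], \tag{2}$$

$$h(U)=\sum_{\emptyset\ne J\subseteq U}(-1)^{|J|+1}h(U\setminus J)\prod_{v\in J}\ \sum_{S\subseteq U\setminus J}w_v(S). \tag{3}$$

Equation 3 is the weighted form of Robinson's recurrence for counting DAGs (Tian and He 2009). Both equations take $2^{O(n)}$ operations.

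## 3. MARKOV BLANKETS

Fix a target $T$. The MB structure of a DAG is obtained by deleting every arc that enters neither $T$ nor a child of $T$. Let $MB_k(n)$ be the number of MB structures, and write $MB(n)$ when there is no parent limit. The latter is the number computed by Visweswaran and Cooper. It lies between $2^{\binom{n-1}{2}}$ and $n!\,2^{\binom n2}$, so $MB(n)=2^{(1/2+o(1))n^2}$.

Under a limit $k\ge2$, a child has at most $d=k-1$ parents besides $T$. Hence

$$\log_2MB_k(n)\le nd\log_2(en/d)+2n. \tag{4}$$

The posterior of an MB structure $M$ is proportional to $W(M)$, the sum of $W(G)$ over the DAGs whose MB structure is $M$. Our problem is to maximize $W(M)$.

Let $C$ be the set of children in $M$. We call the nodes of $O=V\setminus(C\cup\{T\})$ *outer nodes*, and the weights $w_v(S)$ with $v\in O$ and $T\notin S$ *outer weights*. A *completion* gives each outer node a parent set $S_v$ that omits $T$. Then

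$$W(M)=w_T(\mathrm{Pa}_M(T))\prod_{c\in C}w_c(\mathrm{Pa}_M(c))\cdot Z_M,\qquad Z_M=\sum\prod_{v\in O}w_v(S_v), \tag{5}$$

where the sum is over the completions whose union with $M$ is acyclic.

Our lower bounds use structures of a simple form. Fix a set $C$ of children and a set $R\subseteq O$ of potential spouses. A *table* is a list $X=(X_c)_{c\in C}$ of subsets of $R$. It defines the structure $M_X$ in which $T$ has no parents and each $c\in C$ has parents $\{T\}\cup X_c$. We write $Z_X$ for $Z_{M_X}$.

## 4. SEARCHING MARKOV BLANKET STRUCTURES BY DYNAMIC PROGRAMMING

Dynamic programs are commonly modeled as circuits without subtraction (Jerrum and Snir 1982; Jukna 2015). We use a more generous version of this model. A *program* is a sequence of steps of two kinds:

- a *leaf* evaluates any nonzero polynomial in the weights that has nonnegative coefficients;
- every other step takes the sum, product or maximum of two earlier steps.

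The last step must equal $\max_MW(M)$ for all positive weights. The total weight of any nonempty set of DAGs thus costs only one step, however it would actually be computed. Let $DP_k(n)$ be the least number of steps in a program, and write $DP(n)$ when there is no parent limit.

**Theorem 1.**

*(a) With no parent limit,*
$$2^{n^2/4-O(n\log^2n)}\le DP(n)\le2^{n^2/4+O(n)}.$$
*Thus $DP(n)=MB(n)^{1/2+o(1)}$. The upper bound is attained by an explicit algorithm in which every arithmetic operation is counted.*

*(b) If $2\le k=o(n)$, then*
$$MB_k(n)^{1-o(1)}\le DP_k(n)\le2\,MB_k(n).$$

We first derive the upper bounds. We then show that certain sets of tables need one step per table, and construct large sets of this kind.

### 4.1 The upper bounds

For (b), use one leaf for each $W(M)$ and take the maximum.

For (a), define the *signature* of $M$ to consist of $C$, the parent set $P$ of $T$, and, for each $c\in C$, the set $A_c$ of outer ancestors of $c$ in $M$. Since $|C||O|\le n^2/4$, there are at most $3^n2^{n^2/4}$ candidate signatures.

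The polynomial $Z_M$ depends only on the signature. To see this, take a completion and draw an arc from $u\in O$ to $v\in O$ whenever $u\in S_v$, or $u\in A_c$ for some child $c\in S_v$. Every cycle in the completed graph meets $O$. Cutting it at its outer nodes shows that the completed graph has a cycle exactly when this graph on $O$ has a cycle or a loop.

Given a candidate signature, call a parent set $S$ of $c\in C$ *admissible* if $T\in S$ and

$$A_c=P\cup(S\cap O)\cup\bigcup_{c'\in S\cap C}A_{c'}.$$

By induction along a topological order, an acyclic choice of parent sets has this signature exactly when all of them are admissible. We run Equation 2 over subsets $U$ of $C$, taking the inner maximum over the admissible sets with $S\cap C\subseteq U\setminus\{c\}$. This finds the best structure with the signature, or shows that none exists. Equation 3 then evaluates that structure, once the weights inconsistent with it are set to zero. Each signature takes $2^{O(n)}$ operations, which proves the upper bound.

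### 4.2 Structures that need separate steps

A *hybrid* of tables $X\ne Y$ is a table $U\notin\{X,Y\}$ with $U_c\in\{X_c,Y_c\}$ for every $c$. We call $X$ and $Y$ *rivals* if, for some nonnegative outer weights,

$$\min(Z_X,Z_Y)>Z_U\quad\text{for every hybrid }U. \tag{6}$$

The weights may depend on the pair.

**Lemma 1.** *If the tables in $\mathcal F$ are pairwise rivals, then every program has at least $|\mathcal F|$ steps.*

*Proof.* We first show that $Z_X$ is irreducible. It is homogeneous of degree one in the weights of each outer node. A nontrivial factorization would therefore split $O$ into two parts whose parent sets can be chosen independently. Take $u$ and $v$ in different parts. The completions consisting of the single arc $u\to v$ and of the single arc $v\to u$ both occur in $Z_X$. The completion with both arcs would then occur too, although it is cyclic.

Also, $Z_X$ and $Z_Y$ are not proportional when $X\ne Y$. Indeed, for $c\in C$ and $r\in R$, the completion with the single arc $c\to r$ occurs in $Z_X$ exactly when $r\notin X_c$.

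*Assigning a step to each table.* A *selection* $\sigma$ replaces each maximum in the program by one of its two operands. Each step $g$ then becomes a nonzero polynomial $g^\sigma$ with nonnegative coefficients, and $g^\sigma\le g$ at all positive weights. At any given point, some selection attains equality at every step.

The structure $M_X$ is optimal on a nonempty open set of weights: take its own weights and the outer weights near 1, and all others near 0. There are finitely many selections, and a finite product of nonzero polynomials cannot vanish on an open set. Hence some selection $\sigma=\sigma(X)$ makes the last step identically equal to $W(M_X)$.

Walk backward from the last step, maintaining $g^\sigma=\mu Z_X$, where $\mu$ is a positive constant times a monomial containing no outer weight.

- At a maximum, move to the selected operand.
- At a product, one operand has the required form, because $Z_X$ is irreducible. Move to it.
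- At a sum $g=a+b$ there is no cancellation, so $a^\sigma=\mu Z'_X$, where every monomial of $Z'_X$ occurs in $Z_X$. If $Z'_X$ is proportional to $Z_X$, move to $a$. Otherwise stop.
- At a leaf, stop.

Suppose that $M_X$ is optimal at some positive weights. Then the last step equals its selected polynomial at those weights. This equality passes to the selected operand of a maximum. It also passes to both operands of a sum or product, since these operations are strictly increasing. So if the walk stops at $g=a+b$, then

$$a/g=Z'_X/Z_X\quad\text{wherever }M_X\text{ is optimal}. \tag{7}$$

*Rivals stop at different steps.* Two tables cannot stop at the same leaf, since $Z_X$ and $Z_Y$ are not proportional. Suppose that rivals $X$ and $Y$ stop at the same sum. By continuity, Equation 6 holds on a nonempty open set of positive outer weights.

Fix a point of this set, and suppose by symmetry that $Z_X\ge Z_Y$ there. Give weight 1 to the parent sets of $T$ and of the children in $M_X$ and $M_Y$, with one exception. At one child where the tables differ, give the parent set from $X$ the weight $Z_Y/Z_X$. Make all remaining non-outer weights positive and sufficiently small. Then $M_X$ and $M_Y$ both have weight $Z_Y$, and both are optimal.

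Equation 7 now gives $Z'_XZ_Y=Z'_YZ_X$. This holds throughout the open set, so it is a polynomial identity. The irreducible polynomial $Z_X$ must therefore divide $Z'_X$ or $Z_Y$. Both have the same degree as $Z_X$ and neither is proportional to it, which is a contradiction. ∎

### 4.3 The lower bound with a parent limit

Let $d=k-1$ and $g=\lfloor\log_2(n/d)\rfloor$, which tends to infinity. Reserve $T$ and five auxiliary nodes. Form spouse groups $R_1,\dots,R_g$ of size $\lfloor n/g^2\rfloor$, and child groups $C_1,\dots,C_g$ of a common size $m=(1-o(1))n/g$.

Let each child in $C_i$ choose a $d$-element subset of $R_i$. Each group has $K=\binom{\lfloor n/g^2\rfloor}{d}^m$ joint choices, which we number from $0$ to $K-1$. Let $\mathcal F$ consist of the tables whose $g$ numbers sum to zero modulo $K$. Then

$$\log_2|\mathcal F|=(g-1)\log_2K\ge(1-o(1))\,nd\log_2(n/d).$$

By Equation 4, $|\mathcal F|\ge MB_k(n)^{1-o(1)}$.

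Distinct tables $X,Y\in\mathcal F$ differ in at least two groups. Let $\Delta_1$ be the set of children at which they differ in one such group, and let $\Delta_2$ be the set of all other children at which they differ. Name the auxiliary nodes $u_1,u_2,v_1,v_2,H$. We describe the outer weights as probabilities of independent choices.

- Node $u_i$ chooses $c\in\Delta_i$ uniformly. Its parents are $c$ and one fixed element of $X_c\setminus Y_c$.
- Node $v_i$ does the same with $Y_c\setminus X_c$.
- Node $H$ chooses $\{u_1,u_2\}$ or $\{v_1,v_2\}$, each with probability $1/2$.
- Each spouse chooses $\emptyset$ or $\{H\}$, each with probability $1/2$.
- All other outer nodes choose $\emptyset$.

Each of these parent sets has at most two elements. Without the arcs out of $H$, the graph is acyclic. It stays acyclic exactly when no spouse that is an ancestor of $H$ chooses $H$.

Let $U$ be $X$, $Y$ or a hybrid, and let $p_i$ be the fraction of $\Delta_i$ on which $U$ agrees with $X$. Node $u_i$ has $d$ spouses as ancestors if its chosen child follows $X$, and $d+1$ otherwise. The reverse holds for $v_i$. The spouses involved for $i=1$ and $i=2$ lie in different groups. Therefore

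$$\begin{aligned}Z_U&=2^{-2d-3}\big[(1+p_1)(1+p_2)+(2-p_1)(2-p_2)\big]\\&=2^{-2d-3}\big[5-p_1(1-p_2)-p_2(1-p_1)\big].\end{aligned}$$

The bracket equals 5 for $X$ and $Y$ and is smaller for every hybrid. Thus $X$ and $Y$ are rivals, and Lemma 1 proves Theorem 1(b).

### 4.4 The lower bound with no parent limit

To reach the exponent $n^2/4$, we let all children draw on the same spouses. We use the following device, here and in Section 5. A *probe* is a set of arcs from $C$ to $R$. A table $X$ *passes* a probe $Q$ if $M_X\cup Q$ is acyclic.

**Lemma 2.** *Let $Q_1,\dots,Q_t$ be a list of $t\ge2$ probes, and let $\mathrm{pass}(X)$ be the number that $X$ passes. Put $s=\lceil\log_2t\rceil$. With $2s+5$ auxiliary nodes, there are outer weights and a constant $\Lambda>0$ such that every table satisfies*

$$\mathrm{pass}(X)\le Z_X/\Lambda\le\mathrm{pass}(X)+1/4. \tag{8}$$

*Proof.* The auxiliary nodes are a hub $H$, four nodes $a_1,\dots,a_4$, and $s$ pairs of *address nodes*. Give each $j\le t$ a different address $B_j$, consisting of one node from each pair. Put $\delta=t^{-|R|}/4$ and $\Lambda=t^{-|R|}\delta^s$. The outer nodes choose their parents independently, as follows.

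- Each spouse $r$ chooses $j$ uniformly and takes the parents $\{a_1\}\cup B_j\cup\{c:(c\to r)\in Q_j\}$.
- The hub takes the parents $\{a_2\}\cup R$.
- Each address node takes $\{a_3,a_4\}$ with probability $\delta$, and $\{a_3,H\}$ otherwise.
- All other outer nodes take $\emptyset$.

The nodes $a_i$ lie on no cycle. They are included for use in Section 6.

An address node used by a spouse is an ancestor of $H$, so it must avoid $H$. Unused address nodes have no children. If all used address nodes avoid $H$, then any cycle lies within $C\cup R$.

The event that every spouse chooses $j$ therefore contributes $\Lambda$ to $Z_X$ if $X$ passes $Q_j$, and zero otherwise. If the spouses disagree, at least $s+1$ address nodes are used. All such outcomes together contribute at most $\delta^{s+1}=\Lambda/4$. ∎

Now take $|C|=|R|=m=n/2-O(\log n)$, leaving enough auxiliary nodes for $n^2$ probes. Put $h=\lceil2\log_2n\rceil+1$. We thin the $2^{m^2}$ tables in three stages.

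1. Keep the tables in which no $h$ children have $h$ common parents in $R$. A uniformly random table fails with probability at most $n^{2h}2^{-h^2}\le1/2$.
2. Color the subsets of $R$ so that distinct sets of one color have equal size and differ in at least $2h$ elements. Greedy coloring uses at most $n^{2h+1}$ colors. Keep the tables with the most frequent list of colors. This loses a factor $2^{O(n\log^2n)}$.
3. Greedily select tables that pairwise differ at $4h$ or more children. Each selection excludes at most $(n2^n)^{4h}=2^{O(n\log n)}$ tables.

The resulting set $\mathcal F$ has at least $2^{n^2/4-O(n\log^2n)}$ members.

Take distinct $X,Y\in\mathcal F$, and let $\Delta$ be the set of children at which they differ. Join distinct $c,c'\in\Delta$ by an edge if, in at least one of their two orders,

$$Y_c\setminus X_c\not\subseteq X_{c'}\quad\text{and}\quad X_c\setminus Y_c\not\subseteq Y_{c'}. \tag{9}$$

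Both differences have at least $h$ elements, by stage 2. By stage 1, for a fixed $c$ each condition fails for at most $h-1$ choices of $c'$. Every degree is thus at least $|\Delta|-2h+1$, which exceeds $|\Delta|/2$ by stage 3. So the graph is connected.

For each edge, ordered as in Equation 9, choose $r\in Y_c\setminus(X_c\cup X_{c'})$ and $r'\in Y_{c'}\setminus X_{c'}$. Form the probe $\{c\to r,\ c'\to r'\}$. If either child follows $Y$, this probe creates a cycle of length two. If both follow $X$, it creates no cycle: only $c$ and $c'$ among the children have outgoing arcs, $r$ is a parent of neither, and $r'$ is not a parent of $c'$. Form a second probe for the edge by exchanging $X$ and $Y$.

With these probes, $X$, $Y$ and their hybrids pass exactly one probe for each edge whose two ends follow the same table, and no others. For $X$ and $Y$ this counts every edge. For a hybrid, connectedness forces some edge to be missed. By Lemma 2, $X$ and $Y$ are rivals, and Lemma 1 completes the proof of Theorem 1. ∎

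## 5. SEARCHING MARKOV BLANKET STRUCTURES BY ARBITRARY ALGORITHMS

Programs cannot branch or prune. To cover all algorithms we use two complexity assumptions. The first is FPT ≠ W[1]. It says that for no computable $f$ can a clique of size $q$ be detected in a $\nu$-vertex graph in time $f(q)\nu^{O(1)}$ (Downey and Fellows 1995).

The second is the Satisfiability Hypothesis (SH). It says that for no $\varepsilon>0$ can satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\varepsilon}})$ (Stearns and Hunt 1990). SH is not affected by the recently announced refutations of the Exponential Time Hypothesis (MIT Hardness Group et al. 2026).

**Theorem 2.** *Consider algorithms that receive rational weights, each with $n^{O(1)}$ bits, and seek a most probable MB structure.*

*(a) With no parent limit, an algorithm with time $2^{O(n)}$ implies FPT = W[1]. An algorithm with time $MB(n)^{o(1)}$ detects cliques of size $\lceil\log_2\nu\rceil$ in time $\nu^{o(\log\nu)}$.*

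*(b) Assume SH, and let $k=\min(\lceil n^a\rceil,n-1)$ for a rational $a\in(0,1]$. No algorithm has time $2^{O(n^b)}$ with $b<1+a$.*

*(c) Assume SH, and let $0<\varepsilon<1$. With no parent limit, no algorithm with time $2^{O(n^{1+\varepsilon/2})}$ always returns a structure whose posterior is within a factor $2^{n^{1-\varepsilon}}$ of the maximum.*

*Proof.* All the reductions store bits in the same way. A *bank* is a collection of pairs of spouses, and different banks are disjoint. Each child is attached to one bank. It has weight 1 on each parent set consisting of $T$ and one node from every pair in that bank, and weight 0 elsewhere. It thus stores one bit per pair. The target has weight 1 on $\emptyset$ and weight 0 elsewhere.

An arc from a child to a node of its bank *asserts* that the child did not choose that node, and so asserts the value of one bit. Suppose that a probe consists of such arcs and uses at most one child from each bank. Every possible cycle then has length two, so the probe is passed exactly when all its assertions are true.

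We give the outer nodes the weights of Lemma 2, and weight 0 on all other parent sets. By Equation 8, a most probable structure stores bits that pass as many probes as possible. All the weights can be written down in time $2^{O(n)}$.

*Encoding cliques.* Consider a graph with $q\ge2$ parts, the vertices of each part being labeled by $\ell$-bit strings. We ask whether it has a clique with one vertex in every part. Use two banks of $\ell$ pairs, with $q$ children attached to each. The children of the first bank store strings $x_1,\dots,x_q$, and those of the second store $x'_1,\dots,x'_q$. Use two kinds of probes.

- For each $i$, each position and each bit value, assert that $x_i$ and $x'_i$ both have that value in that position.
- For each $i<j$ and each edge from a vertex $y$ of part $i$ to a vertex $z$ of part $j$, assert that $x_i=y$ and $x'_j=z$.

At most $q\ell+\binom q2$ probes can be passed. Equality holds exactly when $x_i=x'_i$ for all $i$ and these strings form a clique. The address length is $O(\ell+\log q)$. Hence $n=2q+O(\ell+\log q)$, and every parent set of positive weight has size $O(\ell+\log q)$.

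*Part (a).* Let the parts be $q$ copies of the vertex set of a given graph, with adjacency inherited from that graph, and let $\ell=\lceil\log_2\nu\rceil$. Then $n=O(q+\log\nu)$, and both claims follow.

*Part (b).* We may assume $b\ge1$. Convert a formula of length $L$ into a 3-CNF formula with $m=O(L)$ clauses. We use the standard grouping reduction to cliques (Chen, Huang et al. 2006). Split the clauses evenly into $q=\lceil m^{1/(1+a)}\rceil$ groups. The vertices of a part are the satisfying assignments to the variables of one group, and consistent assignments are adjacent.

This gives $\ell=O(m^{a/(1+a)})$. Add isolated nodes until $n$ is a sufficiently large constant multiple of $m^{1/(1+a)}$, so that the parent limit is met. The assumed algorithm then decides the formula in time $2^{O(m^{b/(1+a)})}$, contrary to SH.

*Part (c).* We use the quasi-linear PCP theorem (Dinur 2007), with the standard reduction to bounded occurrences (Papadimitriou and Yannakakis 1991). These give constants $\gamma\in(0,1)$ and $B$, and a polynomial-time transformation of formulas of length $L$ into formulas with $m\le L(\log L)^{O(1)}$ clauses. Each clause has three distinct variables, and each variable occurs at most $B$ times. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least $\gamma m$ clauses.

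Put $y=\lceil m^{\varepsilon/2}\rceil$. Color the variables with $2B+1$ colors so that no clause repeats a color. Cut the color classes into $O(m/y^2)$ groups of at most $y^2$ variables. Store each group in its own bank of $y$ pairs with $y$ children.

Let $g=\lfloor\gamma m/(6By^2)\rfloor=\Theta(m^{1-\varepsilon})$. Call a sequence of $g$ clauses *separated* if it meets $3g$ different groups. Each group meets at most $By^2$ clauses, so at most $\gamma m/2$ clauses are excluded at each stage of building such a sequence. There are therefore at least $((1-\gamma/2)m)^g$ separated sequences.

For each separated sequence, form $7^g$ probes, one asserting each assignment to its variables that satisfies all its clauses. Then $n=O(m/y+g\log m)=O(m^{1-\varepsilon/2})$.

A satisfying assignment passes one probe for every separated sequence. An assignment that violates at least $\gamma m$ clauses passes at most $((1-\gamma)m)^g$ probes. The ratio is $2^{\Omega(g)}$, whereas $n^{1-\varepsilon}=o(g)$. On a satisfiable formula, the assumed algorithm must therefore return an assignment that violates fewer than $\gamma m$ clauses. This decides satisfiability in time $2^{O(m^{1-\varepsilon^2/4})}$, contrary to SH. ∎

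## 6. HARD INSTANCES FROM DATA

The weights in Section 5 were chosen freely. We now show that standard scores can reproduce them.

**Theorem 3.** *Theorem 2 remains true when the prior is uniform over the DAGs that obey the parent limit, the score is K2 or BDeu, and the input is complete binary data, given as a contingency table whose counts have $n^{O(1)}$ digits.*

*Proof.* Take weights $w$ from any reduction in Section 5. Let $D$ be the number of subsets of $V$ with at most $k+1$ elements, and put $\eta=\Lambda/(8nD)$. Every positive weight lies in $[\eta,1]$, and $\log(1/\eta)=n^{O(1)}$. We construct data and constants $K_v>0$ such that

$$|K_vL_v(S)-w_v(S)|\le\eta\quad\text{for all }v\text{ and all }|S|\le k. \tag{10}$$

This is enough. The constants $K_v$ do not affect the posterior. For a fixed $M$, the weights $w_v(S)$ over which each node ranges in Equation 5 sum to at most 1. Replacing $w$ by $KL$ thus changes $W(M)$ by at most $(1+D\eta)^n-1\le\Lambda/4$. By Equation 8, an optimal structure still passes the largest number of probes, and the gap in part (c) persists.

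*Step 1: scores on sets.* We first write the desired log weights as sums over unordered sets, as is done with characteristic imsets (Studený, Hemmecke et al. 2010).

Call $S$ *permitted* for $v$ if $w_v(S)>0$, and call $v$ a *root* if only $\emptyset$ is permitted. For any other node $v$ and permitted $S$, call $\{v\}\cup S$ a *family* with *owner* $v$. Two nodes are *linked* if one lies in a permitted set of the other.

The non-roots are of four types: children, spouses, the hub and address nodes. We call $T,a_1,a_2,a_3$ the respective *anchors* of these types. Each anchor is linked only to nodes of its type. A family contains exactly one anchor, exactly one node of that type (its owner), and at least one further node. Moreover, no permitted set of a node contains another. Hence:

(i) no family properly contains another;

(ii) the owner is the only member of a family that is linked to all the others.

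Put $\lambda=\lceil\ln(2/\eta)\rceil$ and $E=((k+1)^2+1)\lambda$. For $2\le|A|\le k+1$, define

$$\theta_A=\begin{cases}-\lambda&\text{if }A\text{ is a linked pair},\\ (|S|+1)\lambda+\ln w_v(S)&\text{if }A\text{ is the family }\{v\}\cup S\text{ with owner }v,\\ -E&\text{if }A\text{ is an unlinked pair or properly contains a family},\\ 0&\text{otherwise}.\end{cases}$$

This is well defined by (i) and (ii), and $|\theta_A|\le E$. Let

$$\phi_v(S)=\sum_{\emptyset\ne S'\subseteq S}\theta_{\{v\}\cup S'}.$$

If $S$ is nonempty and permitted, then $\phi_v(S)=\lambda+\ln w_v(S)$ by (i).

Suppose that $S$ is nonempty and not permitted, and let $J$ be the number of terms equal to $-E$. If $J=0$, then (ii) shows that no term comes from a family, so $\phi_v(S)=-|S|\lambda$. If $J\ge1$, then at most $(k+1)J$ terms come from families. Indeed, either $\{v\}\cup S$ is the only such family, or each one extends by one node to a term equal to $-E$, and each such term arises at most $k+1$ times. Each family contributes at most $(k+1)\lambda$. So in both cases $\phi_v(S)\le-\lambda$.

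Set $\omega_v=0$ for roots and $\omega_v=\lambda$ otherwise. Then $e^{\phi_v(S)-\omega_v}$ equals $w_v(S)$ on permitted sets and is at most $\eta/2$ on all others. Equation 10 therefore follows if $\ln L_v(S)$ is within $\eta/4$ of $\phi_v(S)$ plus a constant.

*Step 2: the score of nearly uniform data.* Consider $N\ge2D$ records with values $\pm1$. Let $\epsilon_A$ be the sample mean of $\chi_A(x)=\prod_{v\in A}x_v$. Suppose that $\epsilon_A=0$ for singletons and that $\rho=\sum_{2\le|A|\le k+1}|\epsilon_A|\le1/2$.

On a set $F$ of at most $k+1$ nodes, a configuration $z$ has frequency $2^{-|F|}(1+\sum_{\emptyset\ne A\subseteq F}\epsilon_A\chi_A(z))$. We apply the expansion $(1+u)\ln(1+u)=u+u^2/2+O(|u|^3)$ to $F=\{v\}\cup S$ and to $F=S$. Orthogonality of the $\chi_A$ gives

$$\sum_{z,x}N_{zx}\ln\frac{N_{zx}}{N_z}=-N\ln2+\frac N2\sum_{S'\subseteq S}\epsilon_{\{v\}\cup S'}^2+O(N\rho^3).$$

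By Stirling's formula in Equation 1, $\ln L_v(S)$ equals this quantity plus $2^i(\xi_i-\frac12\ln N)+O(D\rho+D^2/N)$, where $i=|S|$ and

$$\xi_i=(i/2+1-2\alpha_i)\ln2+\tfrac12\ln2\pi+\ln\Gamma(2\alpha_i)-2\ln\Gamma(\alpha_i).$$

Let $\mu_j$ be the $j$th forward difference at $0$ of $f(i)=2^i\xi_i$, so that $f(i)=\sum_j\binom ij\mu_j$. Then

$$\ln L_v(S)=\text{const}+\sum_{\emptyset\ne S'\subseteq S}\Big[\frac N2\epsilon_{\{v\}\cup S'}^2-\frac{\ln N}2+\mu_{|S'|}\Big]+O\Big(N\rho^3+D\rho+\frac{D^2}N\Big). \tag{11}$$

The numbers $\mu_j$ grow at most polynomially in $j$. For both scores, $f(i)=(c_1i+c_2)2^i+\psi(2^{-i})$ with $\psi$ analytic near zero. The first term contributes $2c_1j+c_2$. The power series of $\psi$ shows that all differences of the second term are uniformly bounded at a sufficiently large fixed index $i_0$. By the identity $\Delta^{j+1}f(i)=\Delta^jf(i+1)-\Delta^jf(i)$, each of the $i_0$ steps back to zero costs a factor $O(j)$.

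*Step 3: the records.* Choose $N$ to be a power of two with $\ln N\ge2(E+\max_{j\le k}|\mu_j|)$ and $N\ge(D/\eta)^c$, where $c$ is a large constant. This is possible with $\log N=(k+\log n+\log(1/\eta))^{O(1)}$. For $2\le|A|\le k+1$, put

$$\tau_A=\theta_A+\tfrac12\ln N-\mu_{|A|-1}\in[0,\ln N].$$

We use a linear sample space (Alon, Babai et al. 1986). Take $r$ with $D^2<2^r\le2D^2$. Choose vectors $h_v\in\mathbb F_2^r$ so that all sums over at most $k+1$ nodes are distinct. This can be done greedily, since each new vector must avoid at most $D^2$ values. For $y\in\mathbb F_2^r$, let $x^y$ be the record with $x^y_v=(-1)^{\langle h_v,y\rangle}$.

Let $\epsilon_A$ be an integer multiple of $2^r/N$ within $2^r/N$ of $\sqrt{2\tau_A/N}$. Then $\rho=O(D\sqrt{\ln N/N})$, which is at most $1/2$. Include the record $x^y$ exactly

$$N2^{-r}\Big(1+\sum_A\epsilon_A\chi_A(x^y)\Big)$$

times. These counts are positive integers. The functions $y\mapsto\chi_A(x^y)$ with $|A|\le k+1$ are orthonormal, so there are $N$ records and their sample means are as prescribed.

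Equation 11 now gives $\ln L_v(S)=\text{const}+\phi_v(S)+O(D^3(\ln N)^{3/2}N^{-1/2})$. The error is at most $\eta/4$ when $c$ is large enough. The construction takes time polynomial in $D$ and $\log N$, which is $2^{O(n)}$. ∎

## 7. A COMPARISON OF SEARCHING BAYESIAN NETWORK AND MARKOV BLANKET STRUCTURES

**Table 1:** The number of structures and the cost of finding the most probable one. The costs for MB structures are optimal for programs.

| Search space | Parent limit | Number of structures | Dynamic programming steps |
|---|---|---|---|
| BN structures | none | $2^{(1/2+o(1))n^2}$ | $O(n^22^n)$ |
| MB structures | none | $2^{(1/2+o(1))n^2}$ | $2^{(1/4+o(1))n^2}$ |
| BN structures | fixed $k\ge2$ | $n^{(k+o(1))n}$ | $O(n^22^n)$ |
| MB structures | fixed $k\ge2$ | $n^{(k-1+o(1))n}$ | $n^{(k-1+o(1))n}$ |

Table 1 shows that in both settings the smaller space is super-exponentially more costly to search. The cause is the factor $Z_M$ in Equation 5. Summing over the rest of the network couples the parent sets of different children through the requirement of acyclicity.

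If an MB structure is instead scored by its own families alone, or by its single best completion, Equation 2 applies. Those scores are not its posterior probability. The most probable blanket as a *set of nodes* can also be found in $2^{O(n)}$ operations: Equation 3 gives, for every set, the posterior that the blanket lies within it, and inclusion–exclusion does the rest. The super-exponential cost thus arises at a level of detail between the node set and the whole network.

## 8. SUMMARY

We have determined the cost of finding the most probable MB structure by dynamic programming. It is $MB(n)^{1/2+o(1)}$ with no parent limit, and $MB_k(n)^{1-o(1)}$ for every limit $2\le k=o(n)$. Under standard complexity assumptions, the super-exponential cost persists for arbitrary algorithms, for very coarse approximation, and for the K2 and BDeu scores.

These are worst-case results, and the data sets in Theorem 3 have very large sample sizes. The exact exponents are proved for programs only, and our bounds for arbitrary algorithms require a parent limit that grows with $n$. Within this scope, having fewer structures to search does not make Bayesian selection of a Markov blanket cheaper than selection of the whole network.
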